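# Two-Timescale SPSA for Costs with Semialgebraic Kinks Using Deterministic Perturbation Cycles of Quadratic Length

Claude

*Autonomous unpublished manuscript*

Bhatnagar, Fu, Marcus and Wang replaced the random perturbations of two-timescale simultaneous perturbation stochastic approximation (SPSA) by a fixed cycle. They obtained almost sure convergence to a neighborhood of the stationary points of a smooth long-run average cost. We extend this conclusion to costs that depend smoothly on the $N$-dimensional parameter and on $q$ Lipschitz semialgebraic functions of it. We construct one explicit cycle of $(N+1)(2N+q+2)$ perturbations for this whole class, and a nonlinear rule that extracts an approximate Clarke subgradient from the simulation outputs. For small enough perturbations, the resulting one-simulation algorithm converges almost surely to any prescribed neighborhood of the Clarke stationary set. It uses a descent safeguard, which is unnecessary for semialgebraic costs, and it restarts the simulation unless ergodicity is uniform in the initial state. If the cost is also weakly convex, $(N+1)(N+2)$ perturbations suffice. Conversely, for $N\ge2$, no cycle of $N(N+1)$ perturbations fixed in advance gives uniformly consistent subgradient estimates for all maxima of $N+1$ affine functions. No finite cycle does so for all Lipschitz costs. The results are asymptotic and give no rate of convergence.

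Key Words and Phrases: Simulation optimization, SPSA, deterministic perturbations, nonsmooth optimization, semialgebraic functions

## 1. INTRODUCTION

SPSA [Spall 1992] estimates a gradient from simulations at randomly perturbed parameters. Bhatnagar et al. [2003] used lexicographic and Hadamard cycles instead. Their Theorem 2.4 concerns the long-run average cost $J$ of an ergodic Markov process. It states that if $J$ has bounded second derivatives and the perturbations are small enough, the iterates converge almost surely to a given neighborhood of the stationary set. Later work established asymptotic normality [Xiong et al. 2002], shortened the cycle to $N+1$ points [Chandramouli et al. 2018], and developed second-order versions [Prashanth et al. 2020]. These analyses also concern smooth costs.

Maxima, minima and absolute values are common in simulation models, and they can destroy the averaging on which these cycles rely. For instance, take
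$$J(\theta)=\max(\theta_1,\theta_2,\theta_3)-(\theta_1+\theta_2+\theta_3)/4 .$$
The average of $\Delta J(\theta+\delta\Delta)/\delta$ over $\Delta\in\{\pm1\}^3$ vanishes for every $\delta$ whenever $\theta_1=\theta_2=\theta_3$. Yet $J$ is strictly increasing along $(1,1,1)$.

Methods for nonsmooth costs commonly use random smoothing [Paul and Bhatnagar 2025] or a dense sequence of directions [Audet and Dennis 2006; Palmieri et al. 2026]. For general Lipschitz costs, the deterministic query complexity of approximate stationarity is exponential [Ding and Yuan 2026]. The closest finite constructions are lexicographic derivatives [Nesterov 2005], discrete gradients [Bagirov et al. 2008] and, for $N=2$, compass differences [Khan and Yuan 2020]. They produce a subgradient in a limit taken at a fixed base point. Stochastic approximation calls for accuracy that is uniform in the base point, since the iterates may settle where the perturbed parameters straddle a kink.

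We show that a finite cycle achieves this uniformity when the nonsmoothness enters through $q$ Lipschitz semialgebraic functions. The cycle depends on $q$, but not on their degrees, their coefficients or the number of their pieces. With a modified estimate, we recover the conclusion of Bhatnagar et al. for this larger class (Theorem 2.8). We also show that, for fixed $q\ge1$, the shortest uniformly consistent cycle has length of order $N^2$. For the weakly convex costs in the class, the length is $N^2+O(N)$ (Corollary 3.2). We are not aware of earlier results of either kind.

Several ideas are borrowed. Selecting the smoothest of several stencils is the principle of essentially non-oscillatory schemes [Harten et al. 1987]. Our dimension counts resemble that of Sontag [2002], and the bound on limiting polynomials in Lemma 2.2 is an elementary version of known results on Hausdorff limits [Lion and Speissegger 2004]. The descent analysis follows Davis et al. [2020] and Bolte et al. [2024], who assume that approximate subgradients are supplied. The safeguard is a sufficient-decrease test in the spirit of Goldstein [1977].

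Section 2 presents the algorithms and their analysis. Section 3 proves the lower bounds, and Section 4 discusses limitations.

## 2. ALGORITHMS WITH GENERIC DETERMINISTIC PERTURBATIONS

Let $C\subset\mathbb R^N$ be a compact box with nonempty interior. Write $\pi$ for the projection onto $C$ and $\mathcal N(\theta)$ for its normal cone at $\theta$. For each $\theta$ in an open set $U\supset C$, let $\{X_j\}$ be a Markov process with parameter $\theta$. Let $h$ be a bounded measurable cost, with long-run average $J(\theta)$. All vector norms are Euclidean.

For locally Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ consists of the vectors $g$ such that
$$\langle g,v\rangle\le f^\circ(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t\qquad\text{for all }v.$$
It is nonempty, convex and bounded by the local Lipschitz constant, and its graph is closed. Also, $\partial(af_1+f_2)\subset a\,\partial f_1+\partial f_2$ for real $a$ [Clarke 1983]. Put
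$$K=\{\theta\in C:0\in\partial J(\theta)+\mathcal N(\theta)\},\qquad K^\eta=\{\theta\in C:\operatorname{dist}(\theta,K)<\eta\}.$$
We call $g$ *$\varepsilon$-accurate for $f$ at $\theta$* if $\operatorname{dist}(g,\partial f(x))\le\varepsilon$ for some $x$ with $\|x-\theta\|\le\varepsilon$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. Our assumptions are as follows.

**(A1)** For each fixed $\theta\in U$,
$$\lim_{m\to\infty}\ \sup_{x\in\mathcal X_0}\Big|E_{\theta,x}\Big[\frac1m\sum_{j=1}^mh(X_j)\Big]-J(\theta)\Big|=0,$$
where $\mathcal X_0$ is either the whole state space or a single state $x_0$ at which the simulation can be restarted.

**(A2)** $J(\theta)=F(\theta,\varphi(\theta))$, where $F:U\times\mathbb R^q\to\mathbb R$ has a locally Lipschitz gradient and $\varphi:\mathbb R^N\to\mathbb R^q$ is Lipschitz and semialgebraic.

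**(A3)** The step-sizes satisfy $b(m)>0$, $b(m)\to0$ and $\sum_mb(m)=\infty$.

With restarts, (A1) follows from the ergodicity assumed by Bhatnagar et al. [2003]. It requires no mixing rate and no uniformity in $\theta$.

Their smoothness assumption is covered by $q=0$ in (A2). The case $q=1$ includes every Lipschitz semialgebraic cost. In their queueing example, the two service-time scales depend on products of absolute values. That example has the form (A2) with $q=2$, provided the mean delay is smooth in the two scales.

Fix a compact box $C'\subset U$ whose interior contains $C$, and let $\Lambda$ be a Lipschitz constant of $J$ near $C'$. Write $\varphi_\lambda=\langle\lambda,\varphi\rangle$. For $x\in C'$, put $(a,\lambda)=\nabla F(x,\varphi(x))$ and $R_x=J-\langle a,\cdot\rangle-\varphi_\lambda$. By (A2), there is a constant $B$ such that, for all $x\in C'$ and $t>0$,
$$R_x\text{ is }Bt\text{-Lipschitz on }\{x'\in C':\|x'-x\|\le t\}.\tag{1}$$

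### 2.1 The Perturbation Cycle

The cycle consists of $N+1$ clusters of $M+1$ points each. We treat two cases together.

*Case I.* $M=2N+q+1$.

*Case II.* $M=N+1$ and $J$ is weakly convex, that is, $J+\omega\|\cdot\|^2$ is convex on $C'$ for some $\omega$.

A *design* is a vector $w=(c_0,\dots,c_N,z_1,\dots,z_M)\in\mathbb R^D$, where $c_i,z_j\in\mathbb R^N$ and $D=(N+1+M)N$. Let $e_1,\dots,e_N$ be the coordinate vectors. The base design $w^0$ has all $c_i=0$, $z_j=e_j$ for $j\le N$, and $z_{N+1}=-(e_1+\dots+e_N)$. Any remaining $z_j$ are arbitrary vectors in $\{\pm1\}^N$. With $p_k$ the $k$th prime, define
$$w_k(\delta)=w^0_k+p_k^{\delta}-1\quad(1\le k\le D),\qquad r=e^{-1/\delta}.\tag{2}$$
Put $z_0=0$. The perturbations are
$$c_i+rz_j,\qquad 0\le i\le N,\quad 0\le j\le M.$$
They have size $O(\delta)$, and $z_1,\dots,z_N$ are linearly independent for small $\delta$.

Given estimates $Y_{ij}$ of $J(\theta+c_i+rz_j)$, put $y_{ij}=(Y_{ij}-Y_{i0})/r$ and fit a slope in each cluster:
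$$\rho_i=\min_{g\in\mathbb R^N}\Big(\sum_{j=1}^M\big(y_{ij}-\langle g,z_j\rangle\big)^2\Big)^{1/2}.\tag{3}$$
Let $g_i$ be the minimizer. The estimate $\hat g$ is $g_i$ for the first index $i$ that minimizes $\rho_i$.

### 2.2 Algorithms SPSA1-1G and SPSA1-1GS

The names extend those of Bhatnagar et al. [2003], with G for generic perturbations and S for the safeguard.

A *run at $x$ in cycle $m$* rounds $x$ to a nearest point of $r^3\mathbb Z^N$. It simulates $m$ blocks of $m$ transitions at that parameter and returns the average of $h$. If $\mathcal X_0=\{x_0\}$, each block starts at $x_0$. Otherwise all blocks continue a single trajectory.

**SPSA1-1G.** Start at any $\theta(1)\in C$. In cycle $m$, make a run at each point $\theta(m)+c_i+rz_j$ and form $\hat g(m)$ by (3). Set $\theta(m+1)=\theta'$, where
$$\theta'=\pi\big(\theta(m)-b(m)\hat g(m)\big).\tag{4}$$

**SPSA1-1GS.** This version takes a tolerance $\eta$ and keeps a reference point $\bar\theta$, initially $\theta(1)$. Compute $\theta'$ by (4). If $\|\theta'-\bar\theta\|\le\eta/3$, set $\theta(m+1)=\theta'$. Otherwise perform the following test.

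1. Make one run at $\theta'$ and one at $\bar\theta$.
2. If the first output is smaller than the second by at least $\delta$, replace $\bar\theta$ by $\theta'$.
3. Whether or not $\bar\theta$ was replaced, set $\theta(m+1)=\bar\theta$.

### 2.3 Accuracy of the Estimate

We use the following standard facts about semialgebraic sets and maps [Bochnak et al. 1998].

- Sets defined from them by first-order formulas are semialgebraic.
- Maps do not increase dimension. If a map has an image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.
- For nonempty $A$, $\dim(\overline A\setminus A)<\dim A$.
- A subset of $\mathbb R^D$ has dimension less than $D$ if and only if a nonzero polynomial vanishes on it.
- A map on $\mathbb R^N$ is $C^1$ outside a closed semialgebraic set of dimension less than $N$.

A property holds for *generic* points if it holds outside a semialgebraic set of lower dimension. Let $Z$ be a closed semialgebraic set of dimension less than $N$ outside which $\varphi$ is $C^1$. We first show that some cluster always avoids $Z$.

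LEMMA 2.1. *For generic $(c_0,\dots,c_N)$, every $\theta\in\mathbb R^N$ has an index $i$ with $\theta+c_i\notin Z$.*

PROOF. The exceptional tuples form the image of $\mathbb R^N\times Z^{N+1}$ under $(\theta,x_0,\dots,x_N)\mapsto(x_i-\theta)_i$. This image has dimension at most $N+(N+1)(N-1)<N(N+1)$. □

Next we show that, in Case I, a cluster whose data look affine has a correct slope, even if it meets $Z$. For $p=(x,\lambda,r)\in\mathbb R^N\times\mathbb R^q\times(0,\infty)$, put
$$f_p(u)=\frac{\varphi_\lambda(x+ru)-\varphi_\lambda(x)}r .$$

LEMMA 2.2. *Let $M=2N+q+1$. For generic $(z_1,\dots,z_M)$ the following holds. If $p_l=(x_l,\lambda_l,r_l)\to(x,\lambda,0)$ and $f_{p_l}(z_j)\to\langle g,z_j\rangle$ for all $j$, then $g\in\partial\varphi_\lambda(x)$.*

PROOF. The set $\{(p,u,y):y=f_p(u)\}$ is described by sign conditions on finitely many polynomials. Fix $p$, and multiply those that are not identically zero in $(u,y)$. The product vanishes on the graph of $f_p$, since otherwise that graph would contain an open set. Normalize the coefficient vector of the product to length one, and call the result $Q_p$. These polynomials have bounded degree, and $p\mapsto Q_p$ is semialgebraic.

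The set $A=\{(r,Q_p):p=(x,\lambda,r)\}$ has dimension at most $N+q+1$ and lies in $\{r>0\}$. Hence
$$\mathcal Q=\{Q:(0,Q)\in\overline A\}$$
has dimension at most $N+q$. Its elements are nonzero polynomials.

For $Q\in\mathcal Q$ and $g\in\mathbb R^N$, expand
$$Q(u,y)=\sum_k A_k(u)\,\big(y-\langle g,u\rangle\big)^k ,\tag{5}$$
and let $A_{Q,g}$ be the first of the polynomials $A_k$ that is nonzero. Consider the semialgebraic set of triples $(Q,g,z)$ with $A_{Q,g}(z_j)=0$ for all $j=1,\dots,M$. Its dimension is at most
$$(N+q)+N+M(N-1)=MN-1 .$$
Thus a generic $z$ belongs to no such triple. Fix such a $z$.

Take a sequence as in the statement. The functions $f_{p_l}$ vanish at $0$ and have a common Lipschitz constant. Along a subsequence, $f_{p_l}\to f$ locally uniformly and $Q_{p_l}\to Q\in\mathcal Q$. Then $Q(u,f(u))=0$ for all $u$, and $f(z_j)=\langle g,z_j\rangle$ for all $j$.

Write $A_{Q,g}=A_k$ and choose $j$ with $A_k(z_j)\ne0$. By (5), $Q(u,f(u))$ equals $(f(u)-\langle g,u\rangle)^k$ times a continuous function that is nonzero at $z_j$. Therefore $k\ge1$ and $f(u)=\langle g,u\rangle$ near $z_j$. For any $v$ and small $t>0$, it follows that
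$$\langle g,v\rangle=\lim_l\frac{\varphi_{\lambda_l}(x_l+r_lz_j+r_ltv)-\varphi_{\lambda_l}(x_l+r_lz_j)}{r_lt}\le\varphi_\lambda^\circ(x;v).$$
The inequality uses that the Lipschitz constant of $\varphi_{\lambda_l}-\varphi_\lambda$ tends to zero. □

Fix $\varepsilon>0$ and $L<\infty$. Call a pair $(w,r)$ *good* if $z_1,\dots,z_N$ are linearly independent and the following holds. For all $\theta\in C$, all $\lambda_0,\dots,\lambda_N$ of norm at most $L$, and all data with
$$|Y_{ij}-\varphi_{\lambda_i}(\theta+c_i+rz_j)|\le r^{3/2},$$
every index $i$ that minimizes $\rho_i$ satisfies:

(G1) $\rho_i\le\varepsilon$;

(G2) in Case I, $g_i$ is $\varepsilon$-accurate for $\varphi_{\lambda_i}$ at $\theta+c_i$.

This is a first-order condition, so the good pairs form a semialgebraic set.

LEMMA 2.3. *For generic $w$, the pair $(w,r)$ is good for all sufficiently small $r$.*

PROOF. Let $w$ have independent $z_1,\dots,z_N$ and satisfy Lemma 2.1 and, in Case I, Lemma 2.2. Suppose that $(w,r_l)$ is not good for some $r_l\to0$. Pass to a subsequence along which the offending index $i$ is constant, $\theta_l\to\theta$, and $\lambda_{k,l}\to\lambda_k$ for every $k$.

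Choose $k$ with $\theta+c_k\notin Z$. Since $\varphi$ is $C^1$ near this point, $y_{kj}\to\langle\nabla\varphi_{\lambda_k}(\theta+c_k),z_j\rangle$. Hence $\rho_i\le\rho_k\to0$, and (G1) holds for large $l$.

The $y_{ij}$ are bounded, so $g_i\to g$ along a further subsequence. Then $y_{ij}\to\langle g,z_j\rangle$. The data errors change $y_{ij}$ by at most $2r_l^{1/2}$, so in Case I Lemma 2.2 gives $g\in\partial\varphi_{\lambda_i}(\theta+c_i)$. By the sum rule, $\operatorname{dist}(g_i,\partial\varphi_{\lambda_{i,l}}(\theta+c_i))\to0$. Since $\theta_l\to\theta$, (G2) also holds for large $l$. This is a contradiction. □

The exceptional designs depend on the unknown $\varphi$. The choice (2) eventually avoids them, whatever $\varphi$ is.

LEMMA 2.4. *The pair $(w(\delta),e^{-1/\delta})$ is good for all sufficiently small $\delta$.*

PROOF. Let $W$ be a nonzero polynomial on $\mathbb R^D$. By unique factorization, $W(w(\delta))$ is a nontrivial linear combination of the functions $n^\delta$ for distinct positive integers $n$. It is therefore analytic in $\delta$ and not identically zero. So, for some integer $k$,
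$$|W(w(\delta))|\ge\delta^k\quad\text{for all small }\delta>0.\tag{6}$$
In particular, $w(\delta)$ avoids the exceptional set of Lemma 2.3 for small $\delta$.

Outside that set, let $r_0(w)$ be the supremum of the $s\in(0,1]$ such that $(w,r)$ is good for all $r<s$. This function is positive and semialgebraic, so a nonzero polynomial $\sum_nW_n(w)s^n$ vanishes on its graph. After dividing by a power of $s$, we may assume $W_0\not\equiv0$. Then
$$|W_0(w)|\le r_0(w)\sum_{n\ge1}|W_n(w)|.$$
The designs $w(\delta)$ are bounded. By (6) applied to $W_0$, $r_0(w(\delta))$ is at least a fixed power of $\delta$ for small $\delta$. It thus eventually exceeds $e^{-1/\delta}$. □

THEOREM 2.5. *Assume (A2) and Case I or II. For each $\varepsilon'>0$ and all sufficiently small $\delta$, the following holds at every $\theta\in C$. If $|Y_{ij}-J(\theta+c_i+rz_j)|\le r^2$ for all $i,j$, then $\hat g$ is $\varepsilon'$-accurate for $J$ at $\theta$.*

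PROOF. Apply Lemma 2.4 with a small $\varepsilon$ and with $L=\max_{x\in C'}\|\nabla F(x,\varphi(x))\|$. The implied constants below do not depend on $\theta$, $\delta$ or $\varepsilon$.

Put $x_i=\theta+c_i$ and $(a_i,\lambda_i)=\nabla F(x_i,\varphi(x_i))$. By (1), the numbers
$$\tilde Y_{ij}=Y_{ij}-R_{x_i}(x_i)-\langle a_i,x_i+rz_j\rangle$$
differ from $\varphi_{\lambda_i}(x_i+rz_j)$ by $O(r^2)$, which is at most $r^{3/2}$ for small $\delta$. Passing from $Y$ to $\tilde Y$ leaves each $\rho_i$ unchanged and replaces $g_i$ by $g_i-a_i$. Let $i$ be the selected index.

In Case I, (G2) gives a point $x$ with $\|x-x_i\|\le\varepsilon$ such that $g_i$ is within $\varepsilon$ of
$$a_i+\partial\varphi_{\lambda_i}(x)=\partial(J-R_{x_i})(x).$$
By (1) and the sum rule, this set lies within $2B\varepsilon$ of $\partial J(x)$.

In Case II, take $s\in\partial J(x_i)$ and put $\gamma_j=y_{ij}-\langle s,z_j\rangle$. Weak convexity gives $\gamma_j\ge-O(r)$. The least-squares map in (3) is uniformly bounded for small $\delta$, so $g_i$ is bounded. Since $\sum_jz_j=O(\delta)$, (G1) yields
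$$\sum_j\gamma_j=\sum_j\big(y_{ij}-\langle g_i,z_j\rangle\big)+\Big\langle g_i-s,\sum_jz_j\Big\rangle\le\sqrt M\,\varepsilon+O(\delta).$$
Hence $|\gamma_j|=O(\varepsilon+\delta)$ for every $j$. The vector $g_i-s$ is the least-squares slope of the $\gamma_j$, so $\|g_i-s\|=O(\varepsilon+\delta)$.

In both cases $\hat g$ is $O(\varepsilon+\delta)$-accurate at $\theta$. Choose first $\varepsilon$ and then $\delta$ small. □

### 2.4 Convergence Analysis

LEMMA 2.6. *Under (A1)–(A2), for each sufficiently small $\delta$, almost surely every run in every sufficiently late cycle has error at most $r^2$.*

PROOF. Rounding changes $J$ by at most $\Lambda\sqrt N r^3\le r^2/3$. Only finitely many rounded parameters occur. By (A1), for large $m$ the conditional mean of each block average, given the past, is within $r^2/3$ of $J$ at the rounded parameter. By the Azuma–Hoeffding inequality, the remaining error of a run exceeds $r^2/3$ with probability at most $2e^{-\beta m}$, for some $\beta=\beta(r,h)>0$. The number of runs per cycle is bounded, so the Borel–Cantelli lemma applies. □

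We need the following chain rule [Davis et al. 2020, Theorem 5.8]. If $f$ is locally Lipschitz and semialgebraic and $x(\cdot)$ is a Lipschitz curve, then for almost every $t$,
$$\frac{d}{dt}f(x(t))=\langle g,\dot x(t)\rangle\quad\text{for all }g\in\partial f(x(t)).\tag{7}$$
By (1), $\partial J(x)\subset a+\sum_k\lambda_k\partial\varphi_k(x)$ for $x\in C$, where $(a,\lambda)=\nabla F(x,\varphi(x))$ and the sum runs over the components of $\varphi$. Applying (7) to each component shows that (7) holds for $J$ along Lipschitz curves in $C$.

For such a curve, at each interior time of differentiability,
$$\langle\nu,\dot x(t)\rangle=0\quad\text{for all }\nu\in\mathcal N(x(t)),\tag{8}$$
because $\langle\nu,x(\cdot)\rangle$ attains its maximum at $t$.

The function $\mu(\theta)=\operatorname{dist}(0,\partial J(\theta)+\mathcal N(\theta))$ is lower semicontinuous on $C$. Its zero set $K$ is compact and contains the minimizers of $J$. For compact $A\subset C\setminus K$, put $\mu_A=\min_A\mu>0$, with $\mu_\emptyset=1$.

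An *$\varepsilon$-path* is a sequence $\theta_0,\dots,\theta_n$ in $C$ with $\theta_{k+1}=\pi(\theta_k-b_kg_k)$, where $0<b_k\le\varepsilon$ and $g_k$ is $\varepsilon$-accurate for $J$ at $\theta_k$. Its *duration* is $\sum_kb_k$. We always take $\varepsilon\le1$ small enough that $\|g_k\|\le\Gamma:=\Lambda+1$. Then $\|\theta_{k+1}-\theta_k\|\le\Gamma b_k$.

LEMMA 2.7. *Assume (A2). Let $A\subset C\setminus K$ be compact and $\kappa>0$. For small enough $\varepsilon$, every $\varepsilon$-path in $A$ of duration $\tau$ satisfies*
$$J(\theta_n)\le J(\theta_0)-\mu_A^2\tau/2+\kappa .$$

PROOF. Put $\kappa'=\min(\kappa,\mu_A^2/2)$. It suffices to show that, when $\tau\le2$,
$$J(\theta_n)\le J(\theta_0)-\mu_A^2\tau+\kappa'.\tag{9}$$
Indeed, any path splits into pieces with durations in $[1,2]$ and one final shorter piece.

Suppose that (9) fails for a sequence of paths with $\varepsilon\to0$. Write
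$$\theta_{k+1}=\theta_k-b_k(g_k+\nu_k),\qquad \nu_k\in\mathcal N(\theta_{k+1}),\quad\|\nu_k\|\le\Gamma .$$
Interpolate $\theta_k$ linearly, and $g_k$ and $\nu_k$ as step functions. Along a subsequence, the durations tend to some $\tau$, which is positive because (9) fails. The paths converge uniformly to a Lipschitz curve $x$ in $A$, and the step functions converge weakly in $L^2$ to $g$ and $\nu$.

The maps $\partial J$ and $\mathcal N\cap\{\|\nu\|\le\Gamma\}$ are bounded and convex-valued, with closed graphs. By Mazur's lemma, $g(t)\in\partial J(x(t))$ and $\nu(t)\in\mathcal N(x(t))$ almost everywhere on $[0,\tau]$. Also $\dot x=-(g+\nu)$. By (7) and (8),
$$\frac d{dt}J(x(t))=-\|g(t)+\nu(t)\|^2\le-\mu_A^2 .$$
Integrating contradicts the failure of (9). □

We can now prove the main result.

THEOREM 2.8. *Assume (A1)–(A3). Use the cycle of length $(N+1)(2N+q+2)$ or, if $J$ is weakly convex, the cycle of length $(N+1)(N+2)$. For every $\eta>0$ there is $\delta_0>0$ such that the following hold for each $\delta\in(0,\delta_0]$ and each initial point.*

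*(a) For SPSA1-1GS with tolerance $\eta$, almost surely there is a point $\theta^*\in K$ with $\|\theta(m)-\theta^*\|<\eta$ for all large $m$.*

*(b) Suppose that $J(K)$ has empty interior, as is the case when $J$ is semialgebraic. Then, for SPSA1-1G, almost surely $\theta(m)\in K^\eta$ for all large $m$.*

PROOF. Put
$$A=\{\theta\in C:\operatorname{dist}(\theta,K)\ge\eta/4\},\qquad T=\eta/(3\Gamma),\qquad\gamma=\mu_A^2T/4 .$$
Choose $\varepsilon\le T$ by Lemma 2.7 with $\kappa=\gamma$. Then
$$\text{every $\varepsilon$-path in $A$ of duration at least $T$ lowers $J$ by at least $\gamma$.}\tag{10}$$
For small $\delta$, Theorem 2.5 and Lemma 2.6 show that almost surely, from some cycle on, all run errors are at most $r^2$ and every step (4) is a step of an $\varepsilon$-path. We work on this event and consider only such cycles.

(a) Take $\delta$ small enough that $4r^2\le\delta\le\gamma/2$. Each replacement of $\bar\theta$ lowers $J(\bar\theta)$ by at least $\delta-2r^2\ge\delta/2$. So $\bar\theta$ is eventually constant.

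Suppose that its final value has $\operatorname{dist}(\bar\theta,K)\ge2\eta/3$. Once $\Gamma b(m)\le\eta/12$, all iterates and all points $\theta'$ lie in $A$. If only finitely many tests occur, we obtain $\varepsilon$-paths in $A$ of unbounded duration. This contradicts Lemma 2.7, because $J$ is bounded.

If infinitely many tests occur, consider the path between two consecutive late tests. It starts at $\bar\theta$ and ends at a point $\theta'$ more than $\eta/3$ away, so its duration is at least $T$. By (10), $J(\theta')\le J(\bar\theta)-\gamma$. Since $\gamma\ge\delta+2r^2$, the test replaces $\bar\theta$, which is again a contradiction.

Thus $\operatorname{dist}(\bar\theta,K)<2\eta/3$. Since $\|\theta(m)-\bar\theta\|\le\eta/3$, part (a) follows.

(b) The set $J(K)$ is compact and nowhere dense. Choose a finite set $V\subset\mathbb R\setminus J(K)$ that meets $(y,y+\gamma/4)$ for every $y\in J(C)$. Choose $\beta\in(0,\gamma/4)$ such that each set
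$$A_v=\{\theta\in C:v\le J(\theta)\le v+\beta\},\qquad v\in V,$$
is disjoint from $K$. Decrease $\varepsilon$, and with it $\delta_0$, so that Lemma 2.7 holds on every $A_v$ with $\kappa=\beta/2$.

Eventually each step changes $J$ by less than $\beta/4$. After that, $J(\theta(m))$ cannot pass from below $v$ to above $v+\beta$. Such a passage would contain an $\varepsilon$-path in $A_v$ along which $J$ rises by more than $\beta/2$. Taking $y=\liminf J(\theta(m))$ and $v\in V\cap(y,y+\gamma/4)$, we obtain
$$\limsup J(\theta(m))-\liminf J(\theta(m))<\gamma/2 .\tag{11}$$

If a late iterate lies outside $K^\eta$, follow the path from it for a duration in $[T,2T]$. This path travels at most $2\eta/3$, so it stays in $A$. By (10), it lowers $J$ by at least $\gamma$. By (11), this happens only finitely often.

Finally, suppose that $J$ is semialgebraic. Then $K$ is compact and semialgebraic, so it has finitely many components, each connected by Lipschitz arcs. By (7) and (8), $J$ is constant along any such arc. Hence $J(K)$ is finite. □

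## 3. LOWER BOUNDS ON THE CYCLE LENGTH

A *cycle rule of length $P$* assigns to each small $\delta$ perturbations $d_1,\dots,d_P\in\mathbb R^N$, which tend to zero with $\delta$, and a Borel map $\Phi_\delta:C\times\mathbb R^P\to\mathbb R^N$. Its output at $\theta$ is
$$\Phi_\delta\big(\theta,J(\theta+d_1),\dots,J(\theta+d_P)\big).$$
The rule is *consistent for $J$* if, for every $\varepsilon>0$ and all sufficiently small $\delta$, the output is $\varepsilon$-accurate for $J$ at every $\theta\in C$. The threshold on $\delta$ may depend on $J$, and the function values are exact.

For smooth costs, averaging over a Hadamard cycle gives a consistent rule of length $O(N)$. Kinks force a quadratic length.

THEOREM 3.1. *Let $N\ge2$. Every cycle rule of length $P\le N(N+1)$ is inconsistent for some maximum of $N+1$ affine functions.*

PROOF. Delete repeated perturbations and add others that $\Phi_\delta$ ignores. We may then assume that there are exactly $N(N+1)$ distinct points. We work along a sequence $\delta\to0$ and pass to subsequences freely.

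*Ordering the points.* We may assume that all directions $(d_k-d_l)/\|d_k-d_l\|$ converge. Choose a unit vector $\xi$ orthogonal to none of the limits. After relabeling, there is $\kappa>0$ such that, for small $\delta$,
$$\langle\xi,d_k-d_l\rangle\ge\kappa\|d_k-d_l\|\qquad(k>l).\tag{12}$$

For $s=0,\dots,N$, let group $s$ consist of $d_{sN+1},\dots,d_{sN+N}$. Choose a unit vector $a_s$ orthogonal to all differences within this group, and assume that $a_s$ converges. Each group has at least two points, so (12) shows that the limit is not parallel to $\xi$. Hence some unit vector $v\perp\xi$ is orthogonal to none of these limits. The vectors $u_s=4a_s/\langle a_s,v\rangle$ converge, satisfy $\langle u_s,v\rangle=4$, and have norms bounded by some $H$.

Fix $T$ with $T\kappa/2>1+H$. Choose a closed ball $G$ of tuples $g=(g_0,\dots,g_N)$, of positive radius, on which:

- $\|g_s-sT\xi\|\le1$ for all $s$;
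- both $(g_s)_s$ and $(g_s+\lim u_s)_s$ are affinely independent.

This is possible because each independence condition fails only on the zero set of a nonzero polynomial.

*Two costs with the same data.* Let $\Omega=[0,1]\times C\times G$, and put $m_s=(d_{sN}+d_{sN+1})/2$ for $s\ge1$. For $(y,\theta,g)\in\Omega$, define
$$\ell_s(d)=y+\langle g_s,d\rangle-\sum_{t=1}^s\langle g_t-g_{t-1},m_t\rangle,\qquad \ell_s'(d)=\ell_s(d)+\langle u_s,d-d_{sN+1}\rangle,$$
$$J(x)=\max_s\ell_s(x-\theta),\qquad J'(x)=\max_s\ell'_s(x-\theta).$$

Fix $s\ge1$ and $k$, and put $\sigma=\|d_k-d_{sN}\|+\|d_k-d_{sN+1}\|$. By (12), $\langle\xi,d_k-m_s\rangle$ is at least $\kappa\sigma/2$ if $k>sN$, and at most $-\kappa\sigma/2$ otherwise. Moreover,
$$(\ell_s-\ell_{s-1})(d_k)=\langle g_s-g_{s-1},d_k-m_s\rangle$$
differs from $T\langle\xi,d_k-m_s\rangle$ by at most $\sigma$. Passing to $\ell'$ adds
$$\langle u_s,d_k-d_{sN+1}\rangle-\langle u_{s-1},d_k-d_{sN}\rangle,$$
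which has absolute value at most $H\sigma$. By the choice of $T$, both $\ell_s-\ell_{s-1}$ and $\ell'_s-\ell'_{s-1}$ are positive at $d_k$ if $k>sN$, and negative otherwise.

On group $s$, the two maxima are therefore attained by $\ell_s$ and $\ell'_s$, and these agree there. So the rule gives the same output at $\theta$ for $J$ and $J'$.

Every subgradient of $J$ has inner product at most $1$ with $v$. Every subgradient of $J'$ has inner product at least $3$ with $v$. Thus, for at least one of the two costs, the output is at distance at least $1$ from all of its subgradients. We say that this cost *defeats* $\delta$.

*One cost for infinitely many $\delta$.* Identify $\max_s(\alpha_s+\langle g_s,x\rangle)$ with its coefficients $(\alpha,g)\in\mathbb R^{(N+1)^2}$. The constructions of $J$ and $J'$ define two smooth maps from $\Omega$ into a bounded set that does not depend on $\delta$.

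For $J$, we have $\alpha_s=y-\langle g_s,\theta\rangle$ plus a function of $g$. The first map is therefore injective, and its absolute Jacobian is $|\det(1,-g_s^T)_{s=0}^N|$. The same holds for the second map, with $g_s+u_s$ in place of $g_s$. For small $\delta$, both Jacobians are at least some fixed $c>0$.

For each such $\delta$, one of the two maps produces a defeating cost on a Borel subset of $\Omega$ with at least half its volume. So the costs defeating $\delta$ contain a measurable set of volume at least $c\operatorname{vol}(\Omega)/2$, within a fixed bounded set. The limit superior of these sets along our sequence has positive volume. Any cost in it defeats infinitely many $\delta$, and the rule is inconsistent for that cost. □

A maximum of affine functions is convex, Lipschitz and semialgebraic. Theorems 2.5 and 3.1 therefore give the following.

COROLLARY 3.2. *Let $N\ge2$ and $q\ge1$. The least length $P^*$ of a cycle rule that is consistent for all costs satisfying (A2) obeys*
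$$N(N+1)<P^*\le(N+1)(2N+q+2).$$
*For the weakly convex costs satisfying (A2), the least length obeys*
$$N(N+1)<P^*\le(N+1)(N+2).$$

Some structure beyond Lipschitz continuity is necessary.

PROPOSITION 3.3. *Let $N\ge2$. Every cycle rule is inconsistent for some Lipschitz cost.*

PROOF. As above, assume that the perturbations are distinct and that their pairwise directions converge along a sequence $\delta_j\to0$. Choose a unit vector $v$ parallel to none of the limits, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Thin the sequence so that $\|d_k(\delta_j)\|\le4^{-j-2}$. Put $\theta_j=\theta_0+4^{-j}e$, where $\theta_0$ is interior to $C$ and $e\perp v$ is a unit vector.

Consider the points $\theta_j+d_k(\delta_j)$ for all large $j$. Any two of them satisfy
$$|\langle v,x-x'\rangle|\le H\|\Pi(x-x')\|$$
with a fixed $H$. For equal $j$, this follows from the choice of $v$. For indices $j<j'$, the left side is at most $4^{-j}/8$, while $\|\Pi(x-x')\|\ge5\cdot4^{-j}/8$.

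The assignment $\Pi x\mapsto\langle v,x\rangle$ on these points therefore extends to a Lipschitz function $\psi$ on $v^\perp$. Put $J(x)=\langle v,x\rangle-\psi(\Pi x)$. Both $J$ and $-J$ vanish at all the points. Their subgradients have inner products $1$ and $-1$ with $v$, respectively. So one of them defeats infinitely many $\delta_j$. □

## 4. CONCLUSIONS

Convergence with a fixed deterministic perturbation cycle extends from smooth costs to costs of the form (A2), provided the slope is taken from the best-fitting cluster and either the safeguard is used or $J(K)$ has empty interior. For fixed $q\ge1$, the cycle length needed for uniformly consistent estimates rises from order $N$ to order $N^2$.

The results are asymptotic. The scale $e^{-1/\delta}$ lets one cycle serve every cost in the class, but it is too small for practical simulation. We have not estimated $\delta_0$, and we report no numerical experiments.

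The lower bounds concern consistent estimation with perturbations fixed in advance. They do not cover perturbations that depend on the iterate or on earlier outputs, or algorithms that converge without consistent estimates. Without weak convexity, a factor of about two remains between the bounds of Corollary 3.2.

## REFERENCES

AUDET, C. AND DENNIS, J. E. 2006. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim. 17*, 188–217.

BAGIROV, A. M., KARASÖZEN, B., AND SEZER, M. 2008. Discrete gradient method: Derivative-free method for nonsmooth optimization. *J. Optim. Theory Appl. 137*, 317–334.

BHATNAGAR, S., FU, M. C., MARCUS, S. I., AND WANG, I-J. 2003. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Trans. Model. Comput. Simul. 13*, 2, 180–209.

BOCHNAK, J., COSTE, M., AND ROY, M.-F. 1998. *Real Algebraic Geometry*. Springer, Berlin.

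BOLTE, J., LE, T., MOULINES, E., AND PAUWELS, E. 2024. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.

CHANDRAMOULI, K., PRABUCHANDRAN, K. J., REDDY, D. S. K., AND BHATNAGAR, S. 2018. Generalized deterministic perturbations for stochastic gradient search. arXiv:1702.06250.

CLARKE, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley, New York.

DAVIS, D., DRUSVYATSKIY, D., KAKADE, S., AND LEE, J. D. 2020. Stochastic subgradient method converges on tame functions. *Found. Comput. Math. 20*, 119–154.

DING, Y. AND YUAN, Y.-X. 2026. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082.

GOLDSTEIN, A. A. 1977. Optimization of Lipschitz continuous functions. *Math. Program. 13*, 14–22.

HARTEN, A., ENGQUIST, B., OSHER, S., AND CHAKRAVARTHY, S. R. 1987. Uniformly high order accurate essentially non-oscillatory schemes, III. *J. Comput. Phys. 71*, 231–303.

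KHAN, K. A. AND YUAN, Y. 2020. Constructing a subgradient from directional derivatives for functions of two variables. *J. Nonsmooth Anal. Optim. 1*, 6061.

LION, J.-M. AND SPEISSEGGER, P. 2004. A geometric proof of the definability of Hausdorff limits. *Selecta Math. 10*, 377–390.

NESTEROV, Y. 2005. Lexicographic differentiation of nonsmooth functions. *Math. Program. 104*, 669–700.

PALMIERI, A., RINALDI, F., AND SHASHAANI, S. 2026. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408.

PAUL, A. K. AND BHATNAGAR, S. 2025. Zeroth-order non-smooth non-convex optimization via Gaussian smoothing. arXiv:2508.11073.

PRASHANTH, L. A., BHATNAGAR, S., BHAVSAR, N., FU, M. C., AND MARCUS, S. I. 2020. Random directions stochastic approximation with deterministic perturbations. *IEEE Trans. Auto. Cont. 65*. arXiv:1808.02871.

SONTAG, E. D. 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci. 12*, 553–583.

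SPALL, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Auto. Cont. 37*, 3, 332–341.

XIONG, X., WANG, I-J., AND FU, M. C. 2002. Randomized-direction stochastic approximation algorithms using deterministic sequences. In *Proceedings of the 2002 Winter Simulation Conference*.
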